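# Certification under Hidden Dynamics: The First-Order Task Loss without Mixing or Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2026) showed that certifying the adequacy of a fixed representation costs $C_i\log(1/\delta)$ to first order, for identifiable environments with memoryless, full-support channels. We extend this limit theorem to finite hidden-state environments. Actions may alter the dynamics irreversibly and may change the label being certified. The only structural assumption is that some test of expected length $O(\log(1/\delta))$ remains available from every state. The attainable vectors of normalized losses and durations then converge to a convex region. For positive losses, each optimal constant exists, and a finite dynamic program yields a policy attaining it. The proof shortens an arbitrary long experiment while preserving its ratio of evidence to loss. Two counterexamples show that the normalized loss can oscillate if either positivity or the fallback test is removed. For memoryless models we compute the whole region, including zero losses and singular channels.

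## 1 Introduction

### 1.1 The problem and its setting

A certifier must decide whether a representation preserves the Bayes risk of a task. It acts in one of finitely many known environments, and each action incurs a loss that it does not observe. The main theorem of Huang (2026) determines the least expected loss in environment $E_i$ at error level $\delta$:

$$
R_\delta^*(E_i)=C_i\log(1/\delta)+o(\log(1/\delta)).\tag{1}
$$

The constant is the value of a covering linear program. In that paper's Model M1, each action has a fixed observation channel and the label never moves. Policy-dependent kernels, representation repair, and common policies under time constraints are left open.

Here each environment has a finite hidden state, which drives the feedback, the loss, and the label. We impose no mixing, irreducibility, or reset condition. The existence of a constant in (1) then becomes the main difficulty. An efficient experiment cannot be repeated, because its starting conditions may be gone. Exploration is also unsafe: one action can increase the first-order loss by an arbitrarily large factor.

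### 1.2 Results and their limits

**A. The limit theorem.** Suppose a fallback test of expected length $O(\log(1/\delta))$ exists from every state. Any normalized vector of losses and durations attained along *some* sequence $\delta\to0$ is then attained along *all* $\delta\to0$ (Theorems 2 and 3). Consequently (1) holds for positive losses. With zero losses it holds under a time budget proportional to $\log(1/\delta)$ (Corollary 4). In M1, the fallback assumption says only that environments with opposite labels can be distinguished.

**B. Rescaling.** The upper bound rests on a statement valid in every finite hidden-state model. An experiment of length $O(L)$ that yields $L$ nats of evidence can be turned into one that yields almost $\ell$ nats at almost $\ell/L$ times the loss. This holds uniformly over $L\ge\ell\ge\ell_0$ (Theorem 5).

**C. Both assumptions are needed.** With zero losses and no time budget, $R_\delta^*/\log(1/\delta)$ can stay bounded and fail to converge. The same can happen with unit losses when there is no fallback (Theorem 6).

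**The memoryless case.** For M1 the region is an explicit polyhedron (Proposition 7). This recovers (1) without full support or same-label identifiability. It also extends Huang's criterion for simultaneous attainment to zero losses.

In general we obtain the constant as a limit of finite dynamic programs. We give neither a closed form nor a rate of convergence. Loss incurred after certification is not counted.

### 1.3 The nearest earlier results

Nitinawarat and Veeravalli (2015, Theorem 5.1) treat controlled Markov observations, with an observed state and strictly positive transitions. Darwin and Kiefer (2022) analyze the sequential probability ratio test for arbitrary finite hidden Markov models, without control. Rosenberg, Solan and Vieille (2002) prove that long-run values exist in finite partially observed control problems with additive rewards.

Our setting combines control with a hidden state. Moreover, evidence depends on exponentially small posterior probabilities. It is therefore not uniformly continuous in the belief, so the long-run value theory does not apply directly.

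### 1.4 Plan

Section 2 gives the model, the main results, and their boundaries. Section 3 treats M1, and Section 4 credits earlier methods. Appendix A derives the limit theorem from rescaling. Appendices B and C prove rescaling, and Appendix D gives the counterexamples.

## 2 The Hidden-State Model and Main Theorem

### 2.1 Model M2: certification with a hidden state

**(M2.1) Environments.** For $1\le i\le K$, environment $E_i$ has a finite state set $U_i$ and an initial law $\mu_i$. Let $U$ be the disjoint union of these sets.

**(M2.2) Dynamics.** The action set $\mathcal A$ and observation set $\mathcal Y$ are finite. From state $u$, action $a$ produces observation $y$ and next state $v$ with probability $M(a,y)(u,v)$, independently of the past. Transitions stay within each $U_i$. The state after round $t$ is $S_t$. A policy sees its actions, its observations, and an independent random seed.

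**(M2.3) Losses and labels.** Round $t$ incurs the unobserved loss $g(S_{t-1},A_t)\in[0,G]$, where $G\ge1$. Each state has a label $\Theta(u)\in\{0,1\}$.

**(M2.4) Correctness.** A policy with stopping time $\tau$ and answer $\hat\Theta$ is $\delta$-correct if, for every $i$,

$$
\mathbb P_i(\tau<\infty)=1,\qquad \mathbb P_i\big(\hat\Theta\ne\Theta(S_\tau)\big)\le\delta .
$$

**(M2.5) Performance.** Put

$$
R_i(\pi)=\mathbb E_i\sum_{t\le\tau}g(S_{t-1},A_t),\qquad T_i(\pi)=\mathbb E_i\tau,\qquad V(\pi)=(R(\pi),T(\pi)).
$$

Let $R_\delta^*(E_i)$ be the infimum of $R_i$ over $\delta$-correct policies. Inequalities and limits of vectors are coordinatewise.

M1 is the case in which every $U_i$ is a singleton. To model repair, include the representation currently in use in the state, and let $\Theta$ record its adequacy.

Our structural assumption is the following.

**(F) Fallback.** There is $\Lambda<\infty$ such that, for every $\delta\le1/2$, one policy has error at most $\delta$ and expected duration at most $\Lambda\log(1/\delta)$ from every initial state in $U$.

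The fallback may be very inefficient. For a word $h$ of action–observation pairs, let $M(h)$ be the product of their matrices.

**Proposition 1 (A criterion for the fallback).** Let $\mathcal A_0$ be a nonempty set of actions that never change the label. Suppose there are no laws $\nu_0,\nu_1$, supported on labels 0 and 1 respectively, such that

$$
\nu_0M(h)\mathbf 1=\nu_1M(h)\mathbf 1
$$

for all words $h$ with actions in $\mathcal A_0$. Then (F) holds.

If $\mathcal A_0=\mathcal A$ and each $\mu_i$ has full support on $U_i$, this condition is also necessary for $\delta$-correct policies to exist for all $\delta$.

### 2.2 The certification region

Let $\mu=K^{-1}\sum_i\mu_i$ and $\mathbb P=K^{-1}\sum_i\mathbb P_i$. This mixture is only a tool, and correctness is still required in each environment.

After a transcript $h$, the posterior $b(h)$ of the current state is the normalization of the *forward vector* $\mu M(h)$. The *evidence* of a posterior $b$ is

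$$
I(b)=-\log\min_{\theta\in\{0,1\}}b\{u:\Theta(u)\ne\theta\}.
$$

An *experiment* is a possibly randomized policy with a bounded stopping time and no required answer. Write $I(e)$ for the random evidence at the end of experiment $e$.

**Definition (certification region).** A vector $v=(r,t)\in\mathbb R_+^{2K}$ belongs to $\mathcal C$ if there are experiments $e_k$ and numbers $L_k\to\infty$ with

$$
\mathbb P\big(I(e_k)\ge L_k\big)\to1,\qquad \limsup_k V(e_k)/L_k\le v.
$$

For $w\in\mathbb R_+^K$, put $C(w)=\inf\{w\cdot r:(r,t)\in\mathcal C\}$. Let $C_i$ be its value at the $i$th unit vector.

The sequence $L_k$ may be arbitrarily sparse.

### 2.3 Main results

**Theorem 2 (Lower bound).** Let $\pi_k$ be $\delta_k$-correct, with $\delta_k\to0$. If $\limsup_kV(\pi_k)/\log(1/\delta_k)\le v\in\mathbb R_+^{2K}$, then $v\in\mathcal C$.

**Theorem 3 (Matching upper bound).** Assume (F). For every $v\in\mathcal C$ there are $\delta$-correct policies $\pi_\delta$, for all $0<\delta<1/2$, such that

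$$
\limsup_{\delta\to0}\frac{V(\pi_\delta)}{\log(1/\delta)}\le v.
$$

**Corollary 4 (Limit of the optimal loss).** Assume (F). Then $\mathcal C$ is nonempty, closed, and convex.

(a) If $g>0$ on $U_i\times\mathcal A$ whenever $w_i>0$, then

$$
\lim_{\delta\to0}\ \inf_{\pi\ \delta\text{-correct}}\frac{w\cdot R(\pi)}{\log(1/\delta)}=C(w).
$$

In particular, (1) holds in every environment with positive losses. The policy of Section 2.4 attains the limit.

(b) Allow zero losses, and let $\bar t>\inf\{\max_it_i:(r,t)\in\mathcal C\}$. Restrict the infimum in (a) to policies with $T_i(\pi)\le\bar t\log(1/\delta)$ for all $i$. Then the limit exists and equals $\inf\{w\cdot r:(r,t)\in\mathcal C,\ t\le\bar t\mathbf 1\}$.

With Proposition 1, this gives a dichotomy for every model with fixed labels, positive losses, and full-support initial laws. Either certification is impossible for small $\delta$, or (1) holds with finite constants.

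Theorem 2 is elementary. Theorem 3 follows from the next result, which does not need (F).

**Theorem 5 (Rescaling).** Fix a model, $\kappa\ge1$, and $\varepsilon\in(0,1)$. There is $\ell_0$ with the following property. If $L\ge\ell\ge\ell_0$ and $e$ is an experiment of at most $\kappa L$ rounds, then some experiment $e'$ satisfies

$$
\mathbb P\big(I(e')\ge(1-\varepsilon)\ell\big)\ge\mathbb P\big(I(e)\ge L\big)-\varepsilon,
\qquad
V(e')\le\frac{\ell}{L}V(e)+\varepsilon\ell\mathbf 1.
$$

The shorter experiment imitates $e$. It performs a fraction $\ell/L$ of the rounds, grouped into boundedly many stretches, and crosses each omitted stretch in bounded time. The stretches must be chosen online. They must also retain the evidence against every hidden path at once.

### 2.4 An attaining policy

The *completion* of an experiment at level $\delta$ runs that experiment first. If the evidence is at least $\log(2K/\delta)$, it reports the more probable label. Otherwise it runs the fallback at level $\delta/2$.

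Given $w$ and an integer $n$, set

$$
\lambda=KG\Lambda\|w\|_1,\qquad c_w(b,a)=K\sum_iw_i\sum_{u\in U_i}b(u)g(u,a).
$$

Let $b^{a,y}$ be the updated posterior. Define $J_0(b)=\lambda n\mathbf 1\{I(b)<n\}$ and

$$
J_{k+1}(b)=\min\Big\{J_0(b),\ \min_a\Big[c_w(b,a)+\sum_y\big(bM(a,y)\mathbf 1\big)J_k(b^{a,y})\Big]\Big\}.
$$

By backward induction,

$$
W_n:=J_{n^2}(\mu)=\min_e\big\{w\cdot R(e)+\lambda n\,\mathbb P(I(e)<n)\big\},\tag{2}
$$

where $e$ ranges over experiments of at most $n^2$ rounds.

The policy takes $n=\lceil\log(2K/\delta)\rceil$ and completes a minimizer of (2) at level $2Ke^{-n}$. Under the hypotheses of Corollary 4(a), we prove that $W_n/n\to C(w)$.

### 2.5 Non-triviality and sharpness

**One exploratory action can change the constant.** Take two environments with opposite labels and a hidden bit that starts at 0. In $E_1$, every observation is a fair bit. In $E_2$, the action READ returns Bernoulli$(1/10)$ in state 0 and Bernoulli$(1/2-\gamma)$ in state 1, for a small $\gamma>0$. It leaves the state unchanged and costs 1. The action SHUFFLE redraws the state uniformly and returns a fair bit. It costs $(\log2)/d_\gamma$, where $d_\gamma=\mathrm{kl}(1/2,1/2-\gamma)$ is the Bernoulli divergence.

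Using only READ gives $C_1\le1/\log(5/3)<2$. Now suppose a policy starts with SHUFFLE. Bound the likelihood under $E_2$ below by the contribution of the hidden path that stays at 1. This shows that the relative entropy of the transcript is at most $d_\gamma R_1$. Hence $R_1\ge\mathrm{kl}(\delta,1-\delta)/d_\gamma$. An initial sweep through the actions, as in Track-and-Stop, can therefore be arbitrarily inefficient.

**A relative-entropy rate need not give the constant.** Let the first observation announce one of two permanent, equally likely modes. Later observations are i.i.d., with divergence $d_1$ or $d_2\ne d_1$ from $E_1$ to $E_2$. With unit losses, applying (1) in each mode gives $C_1=(1/d_1+1/d_2)/2$. The reciprocal of the relative-entropy rate is $2/(d_1+d_2)$, which is smaller.

**The limit can fail to exist.**

**Theorem 6 (Sharpness).** Each of the following classes contains a model with two environments and fixed labels for which

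$$
\liminf_{\delta\to0}\frac{R_\delta^*(E_1)}{\log(1/\delta)}<\limsup_{\delta\to0}\frac{R_\delta^*(E_1)}{\log(1/\delta)}<\infty :
$$

(a) models satisfying (F), with nonnegative losses;

(b) models with unit losses, without (F).

## 3 Memoryless Models and Observable Classes

Consider M1, with channels $K_i^a$, losses $g_i(a)\ge0$, and divergences $d_{ij}^a=d(K_i^a\|K_j^a)\in[0,\infty]$. Assume that both labels occur and that every opposite-label pair differs in some channel. Cycling through the actions and choosing the nearest channel table then verifies (F).

Group environments with identical channels into classes $B$. For $i\in B$, let $F_B$ consist of all $n\in\mathbb R_+^{\mathcal A}$ such that

$$
\sum_an_ad_{ij}^a\ge1\quad\text{whenever }\Theta_j\ne\Theta_i\text{ and }\max_ad_{ij}^a<\infty .
$$

**Proposition 7 (The memoryless region).** A vector $(r,t)$ lies in $\mathcal C$ exactly when each class $B$ has some $n^B\in F_B$ with

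$$
r_i\ge g_i\cdot n^B,\qquad t_i\ge\mathbf 1\cdot n^B\qquad(i\in B).\tag{3}
$$

For every $\delta$-correct policy with finite losses, whatever its duration, $R(\pi)/\mathrm{kl}(\delta,1-\delta)$ lies in the projection of $\mathcal C$ onto the loss coordinates.

Thus (1) holds with $C_i=\min_{n\in F_B}g_i\cdot n$. One policy family attains all these constants if and only if the programs within each class have a common minimizer.

*Proof.* Truncate a $\delta$-correct policy at time $N$. Its expected action counts $x_a$ are the same throughout a class. Apply the chain rule and data processing to the event $\{\tau\le N,\hat\Theta=\Theta_i\}$. For each constraint of $F_B$, this gives

$$
\sum_ax_ad_{ij}^a\ge\mathrm{kl}(\delta,1-\delta)-o(1)\qquad(N\to\infty).
$$

The set defined by (3) and its projection are polyhedra, so both are closed. They therefore contain $V(\pi)/\mathrm{kl}(\delta,1-\delta)$ and $R(\pi)/\mathrm{kl}(\delta,1-\delta)$ respectively, whenever these vectors are finite. By Theorem 3, every point of $\mathcal C$ satisfies (3).

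Conversely, suppose (3) holds. Play each action $\lceil\sqrt L\rceil$ times, and choose the class $\hat B$ nearest to the empirical channels. Then play each action $a$ another $\lceil(1+\varepsilon)Ln_a^{\hat B}\rceil$ times.

Under $E_i$, with probability tending to one, the class is correct and every alternative with an infinite divergence has likelihood zero. By the law of large numbers, the log-likelihood ratio against every other opposite-label alternative exceeds $L+\log K$ with probability tending to one. The evidence is then at least $L$. A wrong class estimate contributes $o(L)$ to $V$. Letting $\varepsilon\to0$ gives $(r,t)\in\mathcal C$.

The last two assertions follow from (3) and Theorem 3. ∎

## 4 Related Work

**Sequential design.** The memoryless theory goes back to Chernoff (1959), and Huang (2026) builds on the Track-and-Stop policy of Garivier and Kaufmann (2016). Section 3 uses the change-of-measure argument of Kaufmann, Cappé and Garivier (2016), the two-stage design of Kiefer and Sacks (1963), and Huang's observable classes.

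Keener (1984), Lalley and Lorden (1986), and Peng and Cheng (2026) study higher-order terms for memoryless experiments. Converting evidence into correctness by a fallback is standard, and appears in both Huang and Peng–Cheng.

**Dependent observations.** Besides the papers in Section 1.3, Fuh (2003) treats sequential tests for ergodic hidden Markov models, and Sethi et al. (2026) treat observed Markov data. Neither controls a hidden state.

**Sources of the proof ideas.** Lemma 10 adapts the precompactness idea of Renault (2011): whatever can be reached eventually can be reached approximately in bounded time. We also preserve the zero pattern of the likelihood matrix.

Lemma 9 is motivated by the approximation of min-plus matrix products by Colcombet and Daviaud (2016), which uses the factorization forests of Simon (1990). We need an online, unbiased selection, and prove one directly. Random grid shifts and inverse-probability weights are standard devices.

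The counterexamples exploit a geometric grid of attainable beliefs. Ziliotto (2016) used this source of oscillation in two-player repeated games.

## 5 Conclusion

The first-order price of certification exists under hidden, irreversible dynamics and moving labels, provided a fallback remains available and time is either charged or budgeted. Neither proviso can be dropped. It would be useful to know which models with zero losses still have a limit, and how to include loss incurred after certification.

## Appendix A. Proofs of the Bounds

This appendix assumes Theorem 5, which is proved independently in Appendices B and C.

**Proof of Proposition 1.** Consider words with actions in $\mathcal A_0$. The spaces $\operatorname{span}\{M(h)\mathbf 1:|h|\le k\}$ increase with $k$, and stay constant once two consecutive ones agree. So words of length at most $|U|$ suffice to test the condition. This is the classical equivalence argument (Paz, 1971).

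Take a block of $|U|$ uniformly random actions from $\mathcal A_0$. The transcript laws from the two labels form disjoint polytopes. Hence some function of the block has mean at least $1$ from every label-1 state, and at most $-1$ from every label-0 state. Repeat the block and report the sign of the sum. Azuma's inequality gives (F).

For necessity, let $\beta=\min_u\mu(u)>0$, and suppose $\nu_0,\nu_1$ violate the condition. They produce the same answer law under every policy, so their error probabilities sum to one. Since $\mu\ge\beta(\nu_0+\nu_1)$, the error under $\mathbb P$ is at least $\beta$. ∎

**Lemma 8 (Evidence and correctness).**

(a) The terminal evidence of a $\delta$-correct policy satisfies $\mathbb P(I<x)\le\delta e^x$.

(b) Under (F), the completion of $e$ at level $\delta$ is $\delta$-correct. Its performance vector is at most

$$
V(e)+KG\Lambda\log(2/\delta)\,\mathbb P\big(I(e)<\log(2K/\delta)\big)\mathbf 1 .
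$$

*Proof.* Given the transcript and the seed, any answer errs with probability at least $e^{-I}$. Thus $\mathbb Ee^{-I}\le\delta$, and Markov's inequality gives (a).

For (b), use $\mathbb P_i\le K\mathbb P$. An immediate answer is given and is wrong with $\mathbb P$-probability at most $\delta/(2K)$. The fallback errs with conditional probability at most $\delta/2$ from any state. Its expected duration gives the performance bound. ∎

**Proof of Theorem 2.** Put $L=\log(1/\delta_k)$ and $L_k=L-\sqrt L$. By Lemma 8(a), the evidence reaches $L_k$ with probability tending to one. Truncate $\pi_k$ at a deterministic time that it exceeds with probability at most $1/k$. These experiments show that $v\in\mathcal C$. ∎

**Proof of Theorem 3.** Let $(e_k,L_k)$ witness $v\in\mathcal C$. Fix $\varepsilon\in(0,1/2)$, and put $\kappa=(1+\|v\|_\infty)/\varepsilon$. Truncate $e_k$ at $\lfloor\kappa L_k\rfloor$ rounds. By Markov's inequality, for large $k$ the result has evidence at least $L_k$ with probability at least $1-2\varepsilon$. Its performance vector is at most $(v+\varepsilon\mathbf 1)L_k$.

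For small $\delta$, the number $\ell=\log(2K/\delta)/(1-\varepsilon)$ exceeds $\ell_0$. Choose a large $k$ with $L_k\ge\ell$, apply Theorem 5, and complete the resulting experiment. Lemma 8(b) gives a $\delta$-correct policy with

$$
V\le(v+2\varepsilon\mathbf 1)\ell+3\varepsilon KG\Lambda\log(2/\delta)\mathbf 1 .
$$

Let $\varepsilon$ tend to zero sufficiently slowly with $\delta$. For the remaining values of $\delta$, use the fallback. ∎

**Proof of Corollary 4.** The fallback and Theorem 2 show that $\mathcal C$ is nonempty. A diagonal argument shows that it is closed. Randomizing between two families from Theorem 3, and applying Theorem 2, shows that it is convex.

(a) Theorem 3 bounds the upper limit by $C(w)$. For the reverse bound, take nearly optimal policies along a sequence realizing the lower limit, and write $L=\log(1/\delta)$. Positivity gives $T_i=O(L)$ whenever $w_i>0$.

Interrupt each policy after $\lceil L/\varepsilon\rceil$ rounds and run the fallback at level $\delta$. The new policy is $2\delta$-correct. Its weighted loss increases by $O(\varepsilon L)$, and all coordinates of $V/L$ are now bounded. By Theorem 2, each limit point of $V/L$ lies in $\mathcal C$. So the lower limit is at least $C(w)-O(\varepsilon)$.

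By Lemma 8(b), the completion of a minimizer of (2) is $2Ke^{-n}$-correct and has weighted loss at most $W_n$. Hence $\liminf W_n/n\ge C(w)$. Conversely, take any family from Theorem 3 at $\log(1/\delta)=n+\sqrt n$, and truncate it at $n^2$ rounds. Lemma 8(a) and Markov's inequality make its penalty in (2) equal to $o(n)$. Hence $\limsup W_n/n\le C(w)$.

(b) Call the stated infimum $\psi(\bar t)$. It is finite and convex on the stated open interval, so it is continuous there. The budget bounds $V/L$, so Theorem 2 gives a lower limit of at least $\psi(\bar t)$. Theorem 3 gives an upper limit of at most $\psi(\bar t-\varepsilon)$ for every small $\varepsilon>0$. ∎

## Appendix B. An Online Selection Lemma

This appendix concerns deterministic sequences of finite sets. In Appendix C, their points will be the negative logarithms of the entries of the forward vector.

A *track* of width $d$ and length $N$ is a sequence of nonempty sets $Z_0,\dots,Z_N\subset\mathbb R$, each with at most $d$ points. Every point of $Z_t$ must lie within distance 1 of a point of $Z_{t-1}$.

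A *path* on $[s,t]$ is a sequence $x_r\in Z_r$ with $x_r\le x_{r-1}+1$. Paths may fall arbitrarily fast.

A *selection* is a family $\mathcal T$ of nontrivial integer intervals in $[0,N]$ with disjoint interiors. Step $t$ is selected if one of them contains $[t-1,t]$. Define

$$
\operatorname{Asc}(x)=\sum_{[a,b]\in\mathcal T,\ [a,b]\subset[s,t]}(x_b-x_a)^+,
\qquad
\operatorname{Def}=\max_x\big[p(x_t-x_s)-\operatorname{Asc}(x)\big].
$$

The maximum is over all paths on all subintervals, so $0\le\operatorname{Def}\le pN$. We call it the *defect* at density $p$.

A selection rule is *online* if its decision on step $t$ depends only on a random seed and $Z_0,\dots,Z_{t-1}$.

**Lemma 9.** For every $d$ and $\varepsilon\in(0,1]$ there is $m$ with the following property. For every horizon $n\ge1$ and density $p\in(0,1]$, there is an online rule such that, on every track of width $d$ and length $N\le n$:

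(a) each step is selected with probability exactly $p$;

(b) $\mathbb E|\mathcal T|\le m$;

(c) $\mathbb E\operatorname{Def}\le\varepsilon pn+m$.

*Proof.* We may assume $N\ge1$.

*Step 1 (bands and the induction).* Split $Z_0$ into groups at all gaps larger than $3n$. Every point of every $Z_t$ lies within distance $n$ of exactly one group. Call the points assigned to a group, over all times, a *band*.

Each band has diameter less than $3dn$. Distinct bands lie in intervals more than $n$ apart. A path therefore cannot move to a higher band, and changes band at most $d-1$ times.

Each point of a band lies within 1 of a point of the same band at the preceding time. Tracing back from the last time band $c$ is occupied gives a sequence $z^c_t$ in that band with $|z^c_t-z^c_{t-1}|\le1$. Extend it constantly afterwards.

Let $D_t$ be the largest diameter of a band's points at time $t$. Then $D_t<3dn$ and $D_t\le D_{t-1}+2$.

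The *rank* of the track is the least number of occupied bands at a time $t<N$. We prove the lemma for tracks of rank at least $k$, by downward induction on $k$. The case $k=d+1$ is vacuous, and $k=1$ is the lemma. It suffices to obtain $6\varepsilon$ in (c).

Choose $Q\ge3d$ with $15d/\log Q\le\varepsilon$. Next choose $\theta>0$ so small that $\beta=2Q^3\theta$ satisfies

$$
(d+3)\beta+4d\sqrt\beta\le\varepsilon .
$$

Let $m'\ge1$ be the inductive constant for rank $k+1$ and accuracy $\varepsilon'=\varepsilon/(84d^2Q^3)$. Set

$$
m=84d^2Q^3m'/\theta,\qquad \rho_0=\theta pn .
$$

If $\rho_0<5d$, then $pn\le m$, and selecting single steps independently proves the claim. Assume from now on that $\rho_0\ge5d$.

*Step 2 (blocks).* Put $\bar D_t=\max(D_t,\rho_0)$. Draw $\phi$ uniformly from $[0,1)$, and call $\lfloor\phi+\log_Q\bar D_t\rfloor$ the *level* at time $t$.

Divide $[0,N]$ into consecutive blocks. A block $J$ starting at $s$ has scale $\rho_J=\bar D_s$. It ends at the first time $t>s$ at which the level changes, or $t-s\ge Q^2\rho_J$, or $t=N$. Its length satisfies $|J|\le2Q^2\rho_J$. Before its last time, $\bar D_t>\rho_J/Q$.

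Let $\Sigma$ be the sum of the scales of all blocks but the first. If a new block begins without a change of level, its scale is at most $1/Q$ times the length of the preceding block. Such blocks contribute at most $n/Q$.

The level changes at time $t$ with probability at most $|\log(\bar D_t/\bar D_{t-1})|/\log Q$. Since $\bar D_t\le2\bar D_{t-1}$,

$$
\bar D_t\,|\log(\bar D_t/\bar D_{t-1})|\le2|\bar D_t-\bar D_{t-1}| .
$$

The total variation of $\bar D$ is at most $\bar D_0+4n\le7dn$. Therefore

$$
\mathbb E\Sigma\le\frac nQ+\frac{14dn}{\log Q}\le\varepsilon n,
\qquad
\mathbb E\sum_J\rho_J\le4dn.\tag{4}
$$

*Step 3 (the rule).* At the start of each block, activate it independently with a probability $q_J$ given below. Nothing is selected in an inactive block.

- If $\rho_J\le Q\rho_0$, call $J$ *basic* and set $q_J=p$. An active basic block is selected as one interval.
- Otherwise set $q_J=\min\{1,\rho_J/(\theta n)\}\ge p$. Cut an active block into pieces of length $n_J=\lfloor\rho_J/(5dQ)\rfloor$, the last possibly shorter. On each piece use the inductive rule, with horizon $n_J$, density $p/q_J$, and a fresh seed.

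Here $n_J\ge1$ and $n_J\ge\rho_J/(10dQ)$, so a block has at most $21dQ^3$ pieces.

We check that the inductive rule applies. The bands of a piece have diameter less than $3dn_J<\rho_J/Q\le n$, so each lies inside one original band. Before the last time of the block, $\bar D_t>\rho_J/Q>\rho_0$, and thus $D_t>\rho_J/Q$. At such a time, the widest original band contains at least two occupied bands of the piece. So every piece has rank at least $k+1$.

The rule is online and satisfies (a). In all cases $q_J\le\rho_J/(\theta n)$, so (4) gives $\mathbb E\sum_Jq_J\le4d/\theta$. This proves (b).

For an active nonbasic block, let $\Phi_J$ be the sum of the defects of its pieces. For other blocks put $\Phi_J=0$. Then

$$
\mathbb E\sum_J\Phi_J\le21dQ^3\,\mathbb E\sum_J(\varepsilon'p\rho_J+q_Jm')\le\varepsilon pn+m.\tag{5}
$$

*Step 4 (the defect).* Let $\xi_J$ be the activation indicator and $\zeta_J=\xi_J/q_J-1$. Given $\phi$, these variables are independent and centered, with $\mathbb E|\zeta_J|\le2$ and variance at most $1/q_J$.

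Fix a path $x$. Let $\Delta_Jx$ and $\operatorname{Asc}_J(x)$ be the increment and the value of $\operatorname{Asc}$ for its restriction to $J$. If $J$ is nonbasic, or lies wholly in the domain of $x$, then

$$
p\Delta_Jx-\operatorname{Asc}_J(x)\le-p\zeta_J\Delta_Jx+\Phi_J.\tag{6}
$$

A nonbasic block with $q_J=1$ therefore contributes at most $\Phi_J$. Call every other block *small*. A small block has $\rho_J/q_J\le Q\theta n$, so

$$
|J|\le|J|/q_J\le\beta n.\tag{7}
$$

Call a small block that shares a step with $x$ *exceptional* if it is the first or last block of the track, if it lies only partly in the domain of $x$, or if $x$ changes band inside it. There are at most $d+3$ exceptional blocks. Each contributes at most $p|J|\le p\beta n$.

On each remaining small block, $x$ stays in one band $c$. If $J^+$ is the next block, then

$$
|\Delta_Jx-\Delta_Jz^c|\le\rho_J+\rho_{J^+}.
$$

For a given $c$, these blocks are consecutive in the list of small blocks. Let $\Gamma_c$ be the largest absolute partial sum of $\zeta_J\Delta_Jz^c$ along that list. Summing over the blocks gives a bound that no longer depends on $x$:

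$$
\operatorname{Def}\le\sum_J\Phi_J+(d+3)p\beta n
+p\sum_{J\text{ not first or last}}|\zeta_J|(\rho_J+\rho_{J^+})
+2p\sum_c\Gamma_c .
$$

By (4), the third term has expectation at most $4\varepsilon pn$. Given $\phi$, the sum defining $\Gamma_c$ has variance at most $\sum|J|^2/q_J\le\beta n^2$, by (7). Doob's inequality gives $\mathbb E\Gamma_c\le2\sqrt\beta\,n$. With (5) and the choice of $\beta$, we obtain $\mathbb E\operatorname{Def}\le6\varepsilon pn+m$. ∎

## Appendix C. Proof of Rescaling (Theorem 5)

We first show how to cross an omitted stretch in bounded time.

**Lemma 10 (Shortcuts).** For each $\eta>0$ there is $m_0$, depending only on $\eta$ and the model, with the following property. For every initial law $b$ and experiment $e_0$, some experiment of at most $m_0$ rounds either fails or outputs a word $\omega$, such that:

(a) $\omega$ is a possible transcript of $e_0$ from $b$, and $M(\omega)$ has the same zero pattern as the matrix of the real transcript;

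(b) starting from $b$, the law of the output and the final state is within total variation $\eta$ of the law of the transcript and final state under $e_0$.

*Proof.* Partition the simplex over $U$ into finitely many cells of $\ell_1$-diameter at most $\eta$. Consider all experiments that end with a *report*, consisting of the true zero pattern of their matrix and a cell of their choice.

Each defines a stochastic kernel from the initial state to the pair (report, final state). These kernels form a bounded subset of a finite-dimensional space. Choose a finite $\eta$-net from this subset, in the maximum row $\ell_1$ distance. Fix an experiment for each net point, and let $m_0$ bound their lengths.

Let $e_0$ report the cell of its final posterior computed from $b$. On transcripts impossible under $b$, it reports any cell. Run a net experiment whose kernel is within $\eta$ of this one. Given its report, draw $\omega$ from the conditional law, under $b$, of the transcript of $e_0$ given that report. Fail if the report has probability zero under that law. This gives (a).

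Replacing the net kernel by the kernel of $e_0$ changes the joint law by at most $\eta$ in $\ell_1$. After this replacement, $\omega$ has the correct law. Given $\omega$, the law of the final state is an average of posteriors from the same cell as the posterior of $\omega$. This adds an $\ell_1$ error of at most $\eta$, which proves (b). ∎

**Proof of Theorem 5.** It suffices to obtain errors bounded by fixed multiples of $\varepsilon$, where the multiples depend only on the model and $\kappa$. Put $p=\ell/L$ and $n=\lfloor\kappa L\rfloor$, so that $pn\le\kappa\ell$.

*Step 1 (the track of an experiment).* Run $e$ under $\mathbb P$. Let $N$ be its duration, $M_t=M(A_t,Y_t)$, and $\alpha_t=\mu M_1\cdots M_t$. Define

$$
x_t(u)=-\log\alpha_t(u),\qquad \iota_t=\log\frac{\alpha_{t-1}(U)}{\alpha_t(U)} .
$$

Thus $e^{-\iota_t}$ is the predictive probability of $Y_t$. Let $H_t\in[0,\log|\mathcal Y|]$ be the conditional mean of $\iota_t$, given the past transcript and $A_t$. Its conditional variance is at most $|\mathcal Y|$, since $x\log^2x\le1$ on $[0,1]$.

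Let $q_*$ be the least positive transition entry, and put $\sigma=1+\log(|U||\mathcal Y|/q_*)$. Let $Z_t$ consist of the finite values $x_t(u)/\sigma$ and the value $\sigma^{-1}\sum_{s\le t}H_s$.

Suppose $\alpha_t(v)>0$, and let $u$ maximize $\alpha_{t-1}(u)$ subject to $M_t(u,v)>0$. Then

$$
q_*\alpha_{t-1}(u)\le\alpha_t(v)\le|U|\alpha_{t-1}(u).
$$

So $(Z_t)$ is a track of width $|U|+1$. The first inequality holds for every $u$ with $M_t(u,v)>0$. Hence each hidden trajectory $(u_t)$ of positive weight gives a path $x_t(u_t)/\sigma$.

Apply Lemma 9 with an independent seed and accuracy $\varepsilon^2/(3\sigma\kappa)$. Let $m$ be its constant and $\chi_t$ the indicator that step $t$ is selected. Put

$$
\Xi=\sigma\operatorname{Def}+\Big|\sum_{t\le N}(\chi_t-p)\iota_t\Big| .
$$

The scaled partial sums of $H_t$ form a nondecreasing path, so $\sum(\chi_t-p)H_t\ge-\sigma\operatorname{Def}$. This sum has mean zero by Lemma 9(a). Its expected absolute value is therefore at most $2\sigma\mathbb E\operatorname{Def}$.

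Because the selection is online, $\sum(\chi_t-p)(\iota_t-H_t)$ is a martingale sum. Its variance is at most $|\mathcal Y|pn$. Thus, for large $\ell$,

$$
\mathbb E\Xi\le\varepsilon^2\ell+3\sigma m+\sqrt{|\mathcal Y|\kappa\ell}\le2\varepsilon^2\ell .
$$

Set $m_1=\lceil(2m+1)/\varepsilon\rceil$ and $n_1=\kappa\ell/\varepsilon$. Call a complete transcript, together with the seeds, *good* if

$$
I(e)\ge L,\qquad \Xi\le\varepsilon\ell,\qquad 2|\mathcal T|+1\le m_1,\qquad \sum_t\chi_t\le n_1 .
$$

By Markov's inequality, this has probability at least $\mathbb P(I(e)\ge L)-4\varepsilon$.

*Step 2 (the shorter experiment).* A *run* is a maximal string of selected steps or of omitted steps. There are at most $2|\mathcal T|+1$ runs. Take $m_0$ from Lemma 10 with $\eta=\varepsilon^2/m_1^2$. None of $m$, $m_1$, $m_0$ depends on $e$, $L$, or $\ell$.

The experiment $e'$ draws the seeds of $e$ and of the selection rule. It maintains a virtual transcript $h$, initially empty, and repeats the following.

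- If the next step of $e$ after $h$ is selected, it plays that action and appends the real action–observation pair to $h$.
- Otherwise, let $e_0$ be the continuation of $e$ to the end of this omitted run. This is an experiment because the selection is online. It executes the shortcut for $(b(h),e_0)$ and appends the output to $h$.

It stops when $e$ stops at $h$, or when a shortcut fails. It also stops rather than exceed $m_1$ runs or $n_1$ selected steps. By Lemma 10(a), the real and virtual forward vectors have the same support. So the virtual transcript always has positive probability.

Compare $e'$ with $e$ stopped by the same two limits. Given the seeds, the pair (virtual transcript, current hidden state) at the ends of runs is a Markov chain in both cases. The transitions agree on selected runs.

Under $e$, the state given $h$ has law $b(h)$. From that law, the two transitions for an omitted run differ by at most $\eta$ in total variation. Markov kernels contract total variation, so induction shows that the laws after $r\le m_1$ runs differ by at most $r\eta$. Hence the virtual transcript is good with probability at least

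$$
\mathbb P(I(e)\ge L)-5\varepsilon.\tag{8}
$$

*Step 3 (loss and duration).* Each coordinate of $V$ has the form $\mathbb E\sum_tc(S_{t-1},A_t)$, with $0\le c\le KG$. Indeed, take $c=Kg\mathbf 1_{U_i}$ or $c=K\mathbf 1_{U_i}$.

Under $e$, the selection seed is independent of the whole trajectory. By Lemma 9(a), the selected steps contribute exactly $p$ times this expectation.

The conditional expected cost of a selected run is the same function of its starting pair in both chains. It lies in $[0,KGn_1]$. Adding the shortcuts gives

$$
V(e')\le pV(e)+KG\big(m_1^2\eta n_1+m_1m_0\big)\mathbf 1
=pV(e)+KG(\kappa\varepsilon\ell+m_1m_0)\mathbf 1 .
$$

For large $\ell$, this is the required performance bound.

*Step 4 (likelihood of the wrong label).* Suppose the virtual transcript is good, and use the notation of Step 1 for it. Let $\alpha'$ be the real forward vector at the end of $e'$.

Expand $\alpha'(v)$ over the hidden states at time zero and at the endpoints of the intervals in $\mathcal T$. There are at most $|U|^{m_1}$ terms. Since shortcuts preserve zero patterns, every nonzero term extends to a virtual hidden trajectory $u_0,\dots,u_N=v$ of positive weight.

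A shortcut contributes a factor of at most one. An interval $[a,b]\in\mathcal T$ contributes

$$
(M_{a+1}\cdots M_b)(u_a,u_b)\le\min\Big\{1,\frac{\alpha_b(u_b)}{\alpha_a(u_a)}\Big\}
=e^{-(x_b(u_b)-x_a(u_a))^+}.
$$

By the definition of the defect, the whole term is at most

$$
\mu(u_0)\,e^{-p(x_N(v)-x_0(u_0))+\sigma\operatorname{Def}}
\le e^{\sigma\operatorname{Def}}\alpha_N(v)^p .
$$

Let $U^-$ be the set of states carrying the less probable virtual label. Then $\alpha_N(U^-)\le\exp(-L-\sum_t\iota_t)$, so

$$
\alpha'(U^-)\le|U|^{m_1+1}\exp\Big(\sigma\operatorname{Def}-\ell-p\sum_t\iota_t\Big).\tag{9}
$$

*Step 5 (total likelihood).* Assign a forecast to each real observation of $e'$. Use the virtual predictive law on selected steps, and the uniform law inside shortcuts. The product $\Pi$ of the forecast probabilities satisfies

$$
\Pi\ge|\mathcal Y|^{-m_1m_0}\exp\Big(-\sum_t\chi_t\iota_t\Big).
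$$

Each forecast is known before its observation, and $\alpha'(U)$ is the product of the true predictive probabilities. So $\Pi/\alpha'(U)$ is the terminal value of a nonnegative supermartingale started at one. Hence $\alpha'(U)\ge\varepsilon\Pi$ with probability at least $1-\varepsilon$.

Combine this with (8) and (9). With probability at least $\mathbb P(I(e)\ge L)-6\varepsilon$,

$$
I(e')\ge\ell-\Xi-(m_1+1)\log|U|-m_1m_0\log|\mathcal Y|-\log(1/\varepsilon)
$$

and $\Xi\le\varepsilon\ell$. For large $\ell$, the evidence is then at least $(1-2\varepsilon)\ell$. ∎

## Appendix D. Constructions for Theorem 6

### D.1 Two ingredients

A *purifier* of ratio $N\ge2$ holds a hidden fair bit $z$. A test passes with probability $1/N$ if $z=0$, and $1/N^2$ if $z=1$. The outcome is observed, and a failure redraws the bit.

If the current bit has passed $j$ tests, put $X=N^j$. The posterior probability of $z=1$ is then $1/(1+X)$.

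A test multiplies $X$ by $N$ with probability at most $1/N$, and otherwise sets it to one. So each test raises its conditional mean by at most one. Optional stopping gives

$$
x\,\mathbb P(X\text{ reaches }x)\le1+\mathbb E[\text{number of tests}].\tag{10}
$$

Conversely, testing until $X=N^j$ takes at most $4N^j$ tests on average. Each fresh attempt succeeds with probability at least $N^{-j}/2$ and has mean length at most two.

A *sample* is an independent Bernoulli$(3/4)$ observation in $E_1$, and Bernoulli$(1/4)$ in $E_2$. The two environments have opposite labels. A majority vote on $n$ samples errs with probability at most $e^{-n/8}$.

Each sample changes the likelihood ratio by a factor of 3. Let $D$ be a transcript event on which all other feedback has the same likelihood in both environments. Every $\delta$-correct policy then satisfies

$$
\mathbb P_1(D,\text{ at most }n\text{ samples})\le\delta(1+3^n).\tag{11}
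$$

### D.2 Zero losses

Let $1/\gamma\ge2$ be an integer and $N=\gamma^{-4}$. Use a purifier $(z,X)$ of ratio $N$, and an independent purifier $(z',X')$ of ratio 2.

| Action | Effect | Loss |
|---|---|---|
| PREPARE | Tests $z$. It has no effect after the first TEST or PROBE. | $\gamma^2$ |
| TEST | Tests $z'$. | $\gamma^2z$ |
| PROBE | If $z'=0$, returns a sample and redraws $z'$. Otherwise it announces a break, and later probes return nothing. | $0$ |
| AUDIT | Returns a sample. | $1$ |

AUDIT verifies (F), so the upper limit is finite.

*Favorable levels.* Let $n=N^k$ and $\delta=e^{-n/8}$. Prepare until $X=n$. Then collect $n$ samples by probing, testing until $X'\ge n/\gamma$ before each probe. A break has probability at most $\gamma$, and any missing samples are obtained by audit. The expected loss is at most

$$
4\gamma^2n+n\cdot\frac{8n}{\gamma}\cdot\frac{\gamma^2}{n}+\gamma n\le13\gamma n .
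$$

So the lower limit is at most $104\gamma$.

*Unfavorable levels.* Let $n=N^k/\gamma^2$ and $\delta=e^{-2n}$. Consider a $\delta$-correct policy with loss $R$ in $E_1$. By (11), it collects more than $n$ samples with probability $1-o(1)$. This requires one of three events.

1. It makes more than $n/2$ audits. This has probability at most $2R/n$.
2. The value $X$ reaches $N^{k+1}=n/\gamma^2$. By (10), this has probability at most $(R+1)/n$.
3. Preparation ends with $X\le N^k$, and more than $n/2$ probes succeed.

To bound the third probability, count only actions taken after preparation has ended with $X\le N^k$, up to and including the first break. No further information about $z$ arrives. So each TEST has conditional expected loss at least $\gamma^2/(2N^k)=1/(2n)$, and there are at most $2nR$ tests on average.

Regard every probe as resetting $X'$ to one. Each test raises the conditional mean of $X'$ by at most one. Hence the sum of $X'-1$ over the probes has mean at most $2nR$. On average, at most $64R$ probes therefore have $X'-1\ge n/32$.

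For $n\ge64$, every other probe breaks with conditional probability at least $16/n$. Only one break can occur, so there are at most $n/16$ such probes on average. The third event thus has probability at most $128R/n+1/8$.

Adding the three bounds gives $131R/n\ge7/8-o(1)$. So the upper limit is at least $1/300$. Taking $104\gamma<1/300$ proves (a).

### D.3 No fallback

Let $N$ be a perfect square, and give every action unit loss. There is no audit. The hidden bits $z$ and $z'$ are initially independent and fair.

- PREPARE tests $z$, with ratio $N$, until the first COMMIT.
- COMMIT announces $z$. If $z=0$, it also announces the environment.
- COOL sets $z'=0$ with probability $1/2$, and otherwise leaves it unchanged. The outcome is not observed.
- PROBE acts as in Section D.2.

COOL and PROBE have an effect only after a COMMIT with $z=1$. If $j$ coolings have occurred since $z'$ was last drawn, a probe breaks with probability $2^{-j-1}$.

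*Favorable levels.* Let $n=N^k$ and $\delta=e^{-n/8}$. Prepare until $X=n$, then commit. If $z=1$, make $n$ probes, each after $n$ coolings, and take a majority vote.

The error is at most $n^{-1}(e^{-n/8}+n2^{-n-1})\le\delta$. The expected duration is at most $5n+1$. So the lower limit is at most 40. By monotonicity in $\delta$, the upper limit is at most $40N$.

*Unfavorable levels.* Let $n=N^k\sqrt N$ and $\delta=e^{-2n}$. The two environments have the same transcript law before COMMIT. A $\delta$-correct policy must therefore commit with probability at least $1-2\delta$.

If it commits with $X\le N^k$ with probability at most $1/2$, then (10) gives

$$
R_1\ge(1/2-2\delta)\,n\sqrt N-1 .
$$

Otherwise, the event $D$ of a COMMIT with $z=1$ has probability at least $\sqrt N/(4n)$. By (11), a break among the first $n$ effective probes has probability at most $\delta(1+3^n)$. Hence the probability that one of these probes is made before any break, and after at most $n$ fresh coolings, is at most

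$$
2^{n+1}\delta(1+3^n)=o(1/n),
$$

because $6<e^2$. Using (11) once more, the policy performs at least $n^2$ coolings with probability at least $\sqrt N/(4n)-o(1/n)$.

In both cases $R_1\ge(\sqrt N/4-o(1))n$. So the upper limit is at least $\sqrt N/8$. Taking $N>320^2$ proves (b). ∎
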